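\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{A Short Proof of the Free Energy Bound for\\ Overparametrized Deep ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep neural network often has far more units and layers than its task requires. Nagayasu and Watanabe showed that, for ReLU networks, the coefficient of $\log n$ in the Bayesian free energy has an upper bound independent of the number of redundant layers. Their proof constructs a parameter set that shrinks with the sample size $n$, and estimates the approximation error uniformly on that set.

In this paper, we give a short proof that needs no such set. We hold the redundant parameters fixed and choose the others so that the true function is realized exactly. Fatou's lemma then gives the bound, with no uniformity in the fixed parameters. The proof includes the case of a three-layer true network with general inputs, for which the original construction needs a correction.
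\end{abstract}

\section{Introduction}

Layered neural networks are singular learning machines: many parameters give the same function, and the Fisher information matrix degenerates. In a regular model, the coefficient of $\log n$ in the Bayesian free energy is half the number of parameters \cite{Schwarz}. In an analytic singular model, it is the real log canonical threshold, which can be much smaller \cite{W2001,W2009}. ReLU networks are not analytic, so this theory does not apply to them directly.

Nagayasu and Watanabe \cite{NW} studied a deep ReLU network trained on data from a smaller one, and obtained
\[
\EE[F_n]\leq nS+\lambda_{ReLU}\log n+C,
\]
where $F_n$ is the free energy, $S$ is the entropy, and $\lambda_{ReLU}$ does not depend on the depth of the learning machine. They applied the same scheme of proof to convolutional networks \cite{NWcnn}, and Wang and Yang \cite{WY} used the theorem to derive PAC-Bayes bounds. The scheme is to define an ``essential parameter set'' from blocks of three different scales, follow the error between the two networks through the layers uniformly on this set, and evaluate its volume.

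In this paper, we show that it suffices to exhibit exact realizations of the true function, for one value of the redundant parameters at a time. All the estimates are then independent of how the small network sits inside the large one, and the part of the proof that compares the two networks is linear algebra.

Several ingredients are known. Silencing a unit by negative weights, making a layer affine by positive weights, and undoing the affine layers at the output are ideas of \cite{NW}. Lemma \ref{lem:jensen} is found in \cite{W2001}, and Lemma \ref{lem:lip} is the usual Lipschitz estimate; both are proved below. Lemma \ref{lem:slice} is modeled on the bound for analytic models in which fixing $d$ coordinates realizes the true distribution \cite[Chapter 7]{W2009}. Neighborhoods of sets of exact realizations are also used by G{\l}uch and Urbanke \cite{GU}. What we add is the reduction to separate slices by Fatou's lemma, and the treatment of three-layer true networks.

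Sections 2 and 3 give the setting and the main theorem. Section 4 contains three lemmas, from which Section 5 derives the theorem. Sections 6 and 7 are the discussion and the conclusion.

\section{Framework of Bayesian Learning Theory}

Let $(X_i,Y_i)$, $1\leq i\leq n$, be independent with distribution $q(x)q(y|x)$, and let $\EE$ denote the average over them. For a model $p(y|x,\theta)$ and a prior density $\varphi(\theta)$, the free energy is
\[
F_n=-\log\int\prod_{i=1}^n p(Y_i|X_i,\theta)\,\varphi(\theta)\,\dd\theta .
\]
The entropy and the Kullback-Leibler divergence are
\[
S=-\EE[\log q(Y_1|X_1)],\qquad
K(\theta)=\EE\left[\log\frac{q(Y_1|X_1)}{p(Y_1|X_1,\theta)}\right].
\]
We call $\theta$ \emph{optimal} if $K(\theta)=0$. Norms are Euclidean, and inequalities between vectors or matrices are entrywise.

\section{Deep Neural Network}

\subsection{Statistical model}

Consider a network with $N$ layers of widths $H_1,\dots,H_N$. Its parameter $\theta$ consists of the weights $w^{(k)}\in\RR^{H_k\times H_{k-1}}$ and the biases $b^{(k)}\in\RR^{H_k}$, and its layers compute
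\[
f^{(1)}(\theta,x)=x,\qquad
f^{(k)}(\theta,x)=\sigma\bigl(w^{(k)}f^{(k-1)}(\theta,x)+b^{(k)}\bigr)\quad(2\leq k\leq N),
\]
where $\sigma(t)=\max(t,0)$ entrywise. The model $p(y|x,\theta)$ is the normal density with mean $f^{(N)}(\theta,x)$ and identity covariance.

\subsection{True distribution}

The true distribution $q(y|x)$ is defined in the same way by a network with $N^*\geq2$ layers, widths $H_k^*$, and parameters $w^{*(k)},b^{*(k)}$. We write $g^{(k)}(x)$ for the output of its $k$th layer, so that
\begin{equation}\label{eq:K}
K(\theta)=\frac12\int\|f^{(N)}(\theta,x)-g^{(N^*)}(x)\|^2q(x)\,\dd x .
\end{equation}
Everything below also holds if $\sigma$ is omitted from the output layers of both networks. The learning machine is overparametrized in the following sense:
\begin{equation}\label{eq:over}
\begin{gathered}
N^*\leq N,\qquad H_1^*=H_1,\qquad H^*_{N^*}=H_N,\\
H_k^*\leq H_k\quad(2\leq k<N^*),\qquad
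H^*_{N^*-1}\leq H_k\quad(N^*\leq k<N).
\end{gathered}
\end{equation}
The number of parameters of the true network is
\[
d^*=\sum_{k=2}^{N^*}H_k^*(H_{k-1}^*+1).
\]

\subsection{Main Theorem}

A finite second moment of the input and a positive lower bound on the prior are used in the proof in \cite{NW}, and we make them explicit. We assume throughout that $\int\|x\|^2q(x)\,\dd x<\infty$. Since every network is Lipschitz in $x$, this makes $K$ finite everywhere. We also assume that $\varphi$ has a positive lower bound near every point. Only certain points will matter, and Section 6.2 shows that the priors allowed by the proof in \cite{NW} are covered as well.

\begin{theorem}[Main Theorem; Theorem 3.1 of \cite{NW}]\label{thm:main}
Under the conditions \eqref{eq:over}, there is a constant $C$ such that, for all $n\geq1$,
\[
\EE[F_n]\leq nS+\lambda_{ReLU}\log n+C .
\]
Here, for a general input distribution,
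\begin{equation}\label{eq:general}
\lambda_{ReLU}=\frac12\bigl(d^*+H_3^*(H_2-H_2^*)\bigr),
\end{equation}
and for an input distribution whose support is bounded or lies in the nonnegative orthant,
\begin{equation}\label{eq:special}
\lambda_{ReLU}=\frac{d^*}{2}.
\end{equation}
\end{theorem}

Since \eqref{eq:general} involves $H_3^*$, it presupposes $N^*\geq3$.

\section{Lemmas}

In this section, we reduce the theorem to finding optimal parameters. The conditions \eqref{eq:over} on the hidden layers are not used here. Put
\[
J_n=\int e^{-nK(\theta)}\varphi(\theta)\,\dd\theta>0 .
\]

\begin{lemma}\label{lem:jensen}
For all $n\geq1$, $\EE[F_n]\leq nS-\log J_n$.
\end{lemma}

\begin{proof}
Let $\ell(\theta)=-\sum_i\log p(Y_i|X_i,\theta)\geq0$, whose average is $nS+nK(\theta)$. The probability density $\rho=e^{-nK}\varphi/J_n$ satisfies $\int K\rho\,\dd\theta<\infty$, because $Ke^{-nK}\leq1$. By Jensen's inequality,
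\[
F_n+\log J_n=-\log\int e^{nK-\ell}\rho\,\dd\theta\leq\int(\ell-nK)\rho\,\dd\theta .
\]
By Tonelli's theorem, the right side has average $nS$.
\end{proof}

\begin{lemma}\label{lem:lip}
For every $R>0$ there is $c>0$ such that $K(\theta)\leq c\|\theta-\theta'\|^2$ whenever $\|\theta\|,\|\theta'\|\leq R$ and $\theta'$ is optimal.
\end{lemma}

\begin{proof}
Put $a_k=1+\|f^{(k)}(\theta',x)\|$ and $\Delta_k=\|f^{(k)}(\theta,x)-f^{(k)}(\theta',x)\|$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$,
\[
a_k\leq(1+R)a_{k-1},\qquad
\Delta_k\leq R\Delta_{k-1}+\|\theta-\theta'\|a_{k-1}.
\]
Starting from $a_1=1+\|x\|$ and $\Delta_1=0$, we get $\Delta_N\leq c'(1+\|x\|)\|\theta-\theta'\|$, where $c'$ depends only on $R$ and $N$. As $\theta'$ is optimal, \eqref{eq:K} gives $K(\theta)=\frac12\int\Delta_N^2\,q(x)\,\dd x$, and the lemma follows.
\end{proof}

Now split the coordinates into two groups, $\theta=(u,v)$. If $v$ has no coordinates, its space is a single point of measure one.

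\begin{lemma}\label{lem:slice}
Let $V$ be a set of positive measure in the $v$-space. Suppose that for each $v\in V$ there are an affine subspace $L_v$ of the $u$-space, of codimension at most $d$, and a point $u_v\in L_v$, such that $(u,v)$ is optimal for all $u\in L_v$ near $u_v$. Then there is a constant $C$ such that, for all $n\geq1$,
\[
\EE[F_n]\leq nS+\frac d2\log n+C .
\]
In particular, if each $v\in V$ admits one optimal parameter $(u_v,v)$, this holds with $d=\dim u$.
\end{lemma}

\begin{proof}
Fix $v\in V$, and let $r\leq d$ be the codimension of $L_v$. Write $u=u_v+s+t$, with $s$ parallel and $t$ orthogonal to $L_v$. There are $\varepsilon,a,c>0$, depending on $v$, such that for $\|s\|,\|t\|\leq\varepsilon$ the parameter $(u_v+s,v)$ is optimal, $\varphi(u,v)\geq a$, and, by Lemma \ref{lem:lip}, $K(u,v)\leq c\|t\|^2$. For $n\geq\varepsilon^{-2}$ it follows that
\[
J_n(v):=\int e^{-nK(u,v)}\varphi(u,v)\,\dd u
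\geq ae^{-c}\,\mathrm{Vol}\{\|s\|\leq\varepsilon,\ \|t\|\leq n^{-1/2}\}.
\]
The volume is a positive constant times $n^{-r/2}$, so $\liminf_n n^{d/2}J_n(v)>0$ for every $v\in V$. By Tonelli's theorem and Fatou's lemma,
\[
\liminf_{n\to\infty}n^{d/2}J_n\geq\int_V\liminf_{n\to\infty}n^{d/2}J_n(v)\,\dd v>0 .
\]
Every $J_n$ is positive, hence $\inf_n n^{d/2}J_n>0$, and Lemma \ref{lem:jensen} gives the bound. The last assertion is the case $L_v=\{u_v\}$.
\end{proof}

Fatou's lemma is applied to the functions $n^{d/2}J_n(v)$, which do not depend on any of our choices. Thus $u_v$, $L_v$, and the constants need not be bounded or even measurable in $v$.

\section{Proof of Main Theorem}

\begin{proof}
Call the layers $2\leq k<N^*$ \emph{copy layers} and the layers $N^*\leq k<N$ \emph{relay layers}. In layer $k$, label the first $h_k$ units $A$ and the others $B$, where
\[
h_k=H_k^*\quad(k<N^*),\qquad h_k=H^*_{N^*-1}\quad(N^*\leq k<N),\qquad h_N=H_N .
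\]
This is possible by \eqref{eq:over}, and layers $1$ and $N$ have no $B$ units. Subscripts denote blocks. For example, $w^{(k)}_{AB}$ contains the weights into the $A$ units of layer $k$ from the $B$ units of layer $k-1$. The \emph{$A$-map} of layer $k$ is $z\mapsto w^{(k)}_{AA}z+b_A^{(k)}$.

Let $u$ consist of the coefficients of the $A$-maps of the copy layers and the output layer, so that $\dim u=d^*$. Let $v$ consist of all other coordinates, and let $V$ be the nonempty open set on which
\begin{enumerate}
\item[(a)] the incoming weights and the bias of every $B$ unit are negative;
\item[(b)] in every relay layer, $w_{AA}^{(k)}>0$, $b_A^{(k)}>0$, and $w_{AA}^{(k)}$ is invertible.
\end{enumerate}
For $v\in V$, the $A$-maps of the relay layers compose to an invertible affine map $\tau$, which is the identity if $N=N^*$. Define $u_v$ by giving each copy layer the true coefficients $w^{*(k)},b^{*(k)}$, and giving the output layer the $A$-map
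\begin{equation}\label{eq:out}
z\mapsto w^{*(N^*)}\tau^{-1}(z)+b^{*(N^*)} .
\end{equation}

\medskip\noindent
\textbf{(1) Nonnegative or bounded inputs.}
If $x\geq0$, every layer receives a nonnegative vector, so all $B$ units output zero by (a). At $(u_v,v)$, the $A$ units of layer $N^*-1$ therefore output $g^{(N^*-1)}(x)$. By (b), $\sigma$ acts as the identity on the $A$ units of the relay layers, so these layers apply $\tau$, which \eqref{eq:out} undoes. Hence $(u_v,v)$ is optimal, and Lemma \ref{lem:slice} gives \eqref{eq:special}.

If the support is bounded, choose $x_0$ such that $x\geq x_0$ on it, and impose the signs in (a) and (b) on $w^{(2)}x_0+b^{(2)}$ in place of $b^{(2)}$. The set $V$ is still nonempty and open. The same argument applies, because
\[
w^{(2)}x+b^{(2)}=w^{(2)}(x-x_0)+(w^{(2)}x_0+b^{(2)}).
\]

\medskip\noindent
\textbf{(2) General inputs.}
The layers $k\geq3$ still receive nonnegative vectors, so only the $B$ units of layer $2$ can have nonzero output. They reach the $A$ units only through $Q=w^{(3)}_{AB}$, which does not occur in (a) or (b). Move $Q$ from $v$ to $u$, and extend $u_v$ by $Q=0$. Then $(u_v,v)$ is optimal as in (1), and
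\[
\dim u=d^*+h_3(H_2-H_2^*).
\]
Lemma \ref{lem:slice} gives \eqref{eq:general} unless $h_3>H_3^*$.

\medskip\noindent
\textbf{(3) General inputs with $h_3>H_3^*$.}
By the definition of $h_3$, this means that $N^*=3<N$ and $H_2^*>H_3^*$. Keep the splitting of (2) and the first $d^*$ coordinates of $u_v$, but allow any $Q\geq0$. Put $P=w_{AA}^{(3)}$. Layer $3$ is a relay layer, and its $A$ units output the positive vector
\[
Pg^{(2)}+Qf_B^{(2)}+b_A^{(3)}=P\bigl(g^{(2)}+P^{-1}Qf_B^{(2)}\bigr)+b_A^{(3)} .
\]
The last relay layer thus outputs $\tau(g^{(2)}+P^{-1}Qf_B^{(2)})$ on its $A$ units. By \eqref{eq:out}, the parameter is optimal whenever $Q\geq0$ and
\begin{equation}\label{eq:Q}
w^{*(3)}P^{-1}Q=0 .
\end{equation}
These $H_3^*(H_2-H_2^*)$ linear equations and the $d^*$ fixed coordinates define an affine subspace $L_v$ of codimension at most $d^*+H_3^*(H_2-H_2^*)$. It remains to find a point of $L_v$ with $Q>0$, since all nearby points of $L_v$ are then optimal.

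As $H_2^*>H_3^*$, there is a vector $\kappa$ with $w^{*(3)}\kappa=0$ and some entry $\kappa_j>0$. Add the open condition $P\kappa>0$ to the definition of $V$. The set remains nonempty, because multiplying the $j$th column of $P$ by a large number achieves this condition and preserves (b). Now $Q=(P\kappa,\dots,P\kappa)$ is a positive solution of \eqref{eq:Q}. With this point as $u_v$, Lemma \ref{lem:slice} gives \eqref{eq:general}.
\end{proof}

\section{Discussion}

In this section, we comment on the method, the prior, and the extra term in \eqref{eq:general}.

\subsection{Comparison with the Original Proof}

In \cite{NW}, the two networks are compared at every point of a set depending on $n$, where they agree only approximately. The relay matrices are kept near the identity, their products and accumulated biases are written out, and separate error estimates are made for the copy layers and the relay layers (Lemmas 4.5--4.7 there).

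Here the networks are compared only where they agree exactly. The one perturbation estimate, Lemma \ref{lem:lip}, concerns a single architecture and involves no blocks or signs. About $\tau$ we need only that it is affine and invertible. Its inverse may be unbounded as $v$ varies, and Fatou's lemma is unaffected. The price is that the argument does not evaluate $C$, which is also unspecified in \cite{NW}.

\subsection{Condition on the Prior}

The proof of Lemma \ref{lem:slice} uses the lower bound on $\varphi$ only near the points $(u_v,v)$, and $V$ may be replaced by any subset of positive measure. The theorem therefore holds for every prior, compactly supported or not, that has a positive lower bound near $(u_v,v)$ for a set of $v$ of positive measure.

The proof in \cite{NW} assumes such a bound on the essential parameter set. In the cases where that proof applies, this set is a thickening of the optimal parameters $(u_v,v)$ of parts (1) and (2), with $v$ ranging over a box. Taking the interior of the box as $V$ gives the theorem under that assumption too.

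\subsection{Redundant Units in the Second Layer}

The essential parameter set of \cite{NW} makes $Q$ small only when $N^*\geq4$. For $N^*=3$ it keeps $Q$ of constant size, although the $B$ units of layer $2$ need not vanish on general inputs. Making $Q$ small repairs this except in the situation of part (3), where it gives $H_2^*$ in place of the smaller factor $H_3^*$ in \eqref{eq:general}. Part (3) supplies the stated coefficient. It is the only place where $L_v$ is more than a point.

The coefficient can also be sharpened. In part (2), move the $H_1(H_2-H_2^*)$ incoming weights of these units into $u$ instead of $Q$, and set them to zero. The negative biases then silence the units on all inputs, and Lemma \ref{lem:slice} applies as before. Hence the factor $H_3^*$ multiplying $H_2-H_2^*$ in \eqref{eq:general} may be replaced by $\min(H_1,H_3^*)$.

\section{Conclusion}

We proved the free energy bound of Nagayasu and Watanabe for general, bounded, and nonnegative inputs. For each value of the redundant parameters in an open set, the other parameters can realize the true function exactly. Jensen's inequality, one Lipschitz estimate, and Fatou's lemma turn this fact into a coefficient of $\log n$ that is independent of the depth of the learning machine.

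\end{document}
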